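# A Sharp Lower Bound for Convex Approaches to Modal Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the calibration theory of modal regression carries over to convex losses. Feng, Fan and Suykens showed that a scalar nonconvex kernel loss controls the excess modal regression risk, with constants polynomial in the accuracy. Under their noise assumptions, we determine what a convex loss with $k$-dimensional predictions can achieve. The best accuracy is $\exp(-\Theta(k))$, even for strongly log-concave noise arbitrarily close to Gaussian. If the loss takes values in $[0,1]$ and is minimized to within $\delta$, the best guaranteed accuracy is
$$\exp\Big(-\Theta\Big(\min\Big\{\Lambda,\sqrt{\Lambda\log(1+k^2/\Lambda)}\Big\}\Big)\Big),\qquad \Lambda=\log(2/\delta).$$
In particular, a convex comparison theorem with polynomial constants needs polynomially many dimensions. The standard method for bounding the dimension of convex surrogates gives only $k\ge1$ here. Our proof instead builds a tree of saddle points and bounds the rank of a matrix along a random branch.

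## 1 Introduction

Let $X$ be an explanatory variable and $Y$ a real response with conditional density $p_{Y|X}$. The conditional mean, median and quantiles can each be learned by minimizing a convex loss. This paper concerns the conditional mode function
$$f^\star(x)=\arg\max_{t\in\mathbb R}p_{Y|X}(t\mid x),$$
for which the usual losses are not convex.

### 1.1 Modal Regression and Its Surrogates

Feng, Fan and Suykens (2020) assess a hypothesis $f$ by the modal regression risk $\mathcal R(f)=\mathbb E\,p_{Y|X}(f(X)\mid X)$, which $f^\star$ maximizes. Their surrogate is $\mathcal R^\sigma(f)=\sigma^{-1}\mathbb E\,\phi((Y-f(X))/\sigma)$ for a kernel $\phi$. When the conditional densities have bounded second derivatives, they prove the comparison theorem
$$\mathcal R(f^\star)-\mathcal R(f)\le \mathcal R^\sigma(f^\star)-\mathcal R^\sigma(f)+O(\sigma^2).\tag{1.1}$$
With a generalization bound and a concavity assumption on the noise, this gives polynomial rates for estimating $f^\star$.

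Inequality (1.1) is modeled on the comparison theorems of classification (Zhang, 2004; Bartlett et al., 2006), whose purpose is to justify a *convex* surrogate. The general way to obtain convexity is to predict a vector $u\in\mathbb R^k$ and decode it by a link function. The dimension $k$ is then the number of real functions that must be learned.

### 1.2 Historical Notes on Convex Calibration and the Mode

Heinrich (2014) proved that no loss has the mode as its exact minimizer over all densities. Heinrich-Mertsching and Fissler (2022) extended this to continuous densities with one local maximum. Dearborn and Frongillo (2020) ruled out recovering the mode or a modal interval from a finite-dimensional identifiable report, over classes that allow several local maxima. These results do not quantify approximation. On the constructive side, Ota et al. (2019) avoid nonconvexity by estimating the mode from a family of regression quantiles.

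The least dimension of a calibrated convex surrogate was introduced by Ramaswamy and Agarwal (2016). Their lower bound examines one optimal prediction, which stays optimal on a *flat*, a set of distributions cut out by $k$ linear equations. Finocchiaro et al. (2021) extended this method to continuous targets, and it also underlies the recent multi-label bounds of Zhang (2026a, 2026b). For discrete labels, Agarwal and Agarwal (2015) and Nueve et al. (2024) construct surrogates of logarithmic dimension under low-noise conditions. Osokin et al. (2017) stress that a calibrated surrogate may still have very poor comparison constants.

### 1.3 Objectives of This Study and Our Contributions

We address two questions.

- Under the assumptions of Feng et al. (2020), how many dimensions does a convex surrogate need to reach accuracy $\varepsilon$?
- Can a convex surrogate of small dimension satisfy a comparison theorem as strong as (1.1)?

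Our contributions are the following.

- We prove that the least dimension is $\Theta(\log(1/\varepsilon))$. The lower bound needs no smoothness of the loss, no regularity of the link, and no attainment of minima. To our knowledge it is the first lower bound for this problem that grows with $1/\varepsilon$. The flat method cannot give one.
- We determine the trade-off between dimension, accuracy and comparison constant, up to constant factors in the exponent. The answer to the second question is no.
- We show that without the concavity assumption the least dimension is $\Theta(\varepsilon^{-1/2})$. This complementary result follows from the flat method.

| notation | meaning |
|---|---|
| $t_p$ | the mode of the density $p$ |
| $\mathcal P_1,\ \mathcal P_2,\ \mathcal G_\eta$ | classes of conditional densities (Subsection 2.1) |
| $\mathcal U,\ \ell,\ \psi$ | prediction set, loss and link |
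| $L_h(u)$ | $\int\ell(u,y)h(y)\,dy$, also for signed $h$ |
| $\operatorname{reg}_p(u)$ | the regret $L_p(u)-\inf_{\mathcal U}L_p$ |
| $c,\ C$ | positive constants depending only on the class parameters |

*Table 1: Notation.*

### 1.4 Structure of This Paper

Section 2 gives the definitions and the main theorem. Section 3 proves the lower bounds. Section 4 constructs matching surrogates and treats noise without a shape constraint. Section 5 concludes.

## 2 A Calibration Framework for Convex Modal Regression

### 2.1 Formulating the Noise Conditions

Fix $M,B\ge1$ and $b>0$. Let $\mathcal P_1$ consist of the $C^2$ densities $p$ with $\|p''\|_\infty\le B$ and a unique global mode $t_p\in[-M,M]$. Let $\mathcal P_2\subset\mathcal P_1$ consist of those that also satisfy
$$-t\,p'(t_p+t)\ge bt^2\qquad(|t|\le2M).\tag{2.1}$$

The class $\mathcal P_1$ expresses the distributional parts of Assumptions 1 and 2 of Feng et al. (2020). Their Assumption 3 makes a power or the logarithm of $p$ strongly concave or convex, and bounds $p$ above and below within distance $2M$ of the mode. With uniform constants, this implies (2.1) by the chain rule.

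The lower bounds use a much smaller class. Let $p_0$ be the standard normal density and let $0<\eta\le1/100$. Define
$$\mathcal G_\eta=\Big\{p_0+h:\ h\in C^\infty,\ \operatorname{supp}h\subset[-1,1],\ \textstyle\int h=0,\ \|h''\|_\infty\le\eta\Big\}.$$
Since $|h'|\le\eta$ and $|h|\le\eta/2$, direct computation gives, for $p\in\mathcal G_\eta$,
$$(\log p)''\le-\tfrac12,\qquad p\ge\tfrac15\ \text{ on }[-1,1],\qquad \tfrac13\le-p''\le\tfrac12\ \text{ on }[-\tfrac1{10},\tfrac1{10}].\tag{2.2}$$
So $\mathcal G_\eta$ satisfies all the noise assumptions of Feng et al., and $\mathcal G_\eta\subset\mathcal P_2$ when $b$ is small in terms of $M$.

### 2.2 Modeling Convex Surrogates and Characterizing Their Accuracy

**Definition 1 (Convex Surrogate).** A *convex surrogate of dimension $k$* on a class $\mathcal P$ consists of a convex set $\mathcal U\subset\mathbb R^k$, a loss $\ell:\mathcal U\times\mathbb R\to[0,\infty)$ and an arbitrary link $\psi:\mathcal U\to\mathbb R$. The loss is convex in $u$ and measurable in $y$, and $L_p$ is finite for $p\in\mathcal P$.

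**Definition 2 (Calibration).** A surrogate is *$\varepsilon$-calibrated* on $\mathcal P$ if every $p\in\mathcal P$ has a tolerance $\delta_p>0$ such that
$$\operatorname{reg}_p(u)\le\delta_p\quad\Longrightarrow\quad p(t_p)-p(\psi(u))\le\varepsilon .$$
It is *$(\varepsilon,\delta)$-calibrated* if, in addition, $\ell\le1$ and $\delta_p=\delta$ works for every $p$.

The second notion is the pointwise form of a comparison theorem. Suppose the conditional densities lie in $\mathcal P\subset\mathcal P_1$. For $\mathbf u:\mathcal X\to\mathcal U$, let $\mathcal E(\mathbf u)=\mathbb E\operatorname{reg}_{p_{Y|X}}(\mathbf u(X))$ be the excess surrogate risk. Densities in $\mathcal P_1$ are uniformly bounded, so $(\varepsilon,\delta)$-calibration and Markov's inequality give
$$\mathcal R(f^\star)-\mathcal R(\psi\circ\mathbf u)\le\varepsilon+C\delta^{-1}\mathcal E(\mathbf u).$$
Conversely, for $\ell\le1$, a bound of the form $\varepsilon+A\,\mathcal E(\mathbf u)^a$ implies $(2\varepsilon,(\varepsilon/A)^{1/a})$-calibration: take $Y$ independent of $X$ and $\mathbf u$ constant. In these terms, (1.1) says that the kernel loss is $(O(\sigma^2),\sigma^3)$-calibrated with $k=1$.

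Let $\varepsilon_k$ be the infimum of all $\varepsilon$ for which an $\varepsilon$-calibrated convex surrogate of dimension $k$ exists. Define $\varepsilon_{k,\delta}$ likewise for $(\varepsilon,\delta)$-calibration. Put
$$\Psi(k,\Lambda)=\min\Big\{\Lambda,\ \sqrt{\Lambda\log(1+k^2/\Lambda)}\Big\}.$$

**Theorem 3.** *Let $\mathcal G_\eta\subset\mathcal P\subset\mathcal P_2$. For all $k\ge1$ and $0<\delta\le1/2$, with $\Lambda=\log(2/\delta)$,*
$$c\,e^{-Ck}\le\varepsilon_k\le C\,e^{-ck},\qquad c\,e^{-C\Psi(k,\Lambda)}\le\varepsilon_{k,\delta}\le C\,e^{-c\Psi(k,\Lambda)}.$$

On $\mathcal P_2$, the quantity $p(t_p)-p(t)$ is comparable to $(t-t_p)^2$ for $|t-t_p|\le2M$. The theorem therefore also holds for the squared estimation error.

## 3 A Lower Bound Theory for Convex Surrogates

### 3.1 Bounding the Dimension: Three Building Blocks

The proof has three parts.

1. We attach a saddle point to each node of a binary tree. The resulting difference of two losses acts like differentiation at a particular place and scale.
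2. We show that convexity forces many of these functionals to lie close to one $k$-dimensional space.
3. We show that, along a random branch, the functionals have large rank.

We use three standard facts about convex functions on $\mathbb R^k$.

- A continuous convex–concave function on a product of compact convex sets has a saddle point (Sion, 1958).
- If a finite convex function dominates a finite concave function on a convex set, some affine function lies between them (Rockafellar, 1970, Theorem 31.1).
- A finite convex function on a convex set is continuous on the relative interior, and its infimum there equals its infimum on the whole set.

### 3.2 Towards a Tree of Saddle Points

**The tree.** Fix $m\ge1$ and a constant $\beta=\beta(\eta)\le10^{-4}$, specified below. Set
$$\Delta_j=\beta\,400^{-m}10^{-j}.$$
Nodes are binary words $v$ of length $|v|\le m$. Words of length $m$ are leaves, and $T$ is the set of all other nodes. Let $I_\emptyset=[0,\Delta_0]$. The two children of $v\in T$ receive the closed left and right tenths of $I_v$, and $J_v$ is the open gap between them. Thus $I_v$ has length $\Delta_{|v|}$, and the gaps are pairwise disjoint.

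**The densities.** For $w\in T$, choose a smooth nondecreasing function $S_w$ that is $0$ to the left of $J_w$ and $1$ to its right, with $S_w'\le2/\Delta_{|w|}$. Fix an even smooth $\chi:\mathbb R\to[0,1]$ that is supported in $[-1,1]$ and equals $1$ on $[-\frac12,\frac12]$. Define
$$g(y)=y\chi(y),\qquad \varphi_w(y)=\chi(y)\Big(\int_0^yS_w-\kappa_w\Big),\qquad \varphi_w^t=\varphi_w-S_w(t)\,g,$$
where $\kappa_w\in[0,1]$ makes $\int\varphi_w=0$. Then $|g|,|\varphi_w|\le1$. On $I_\emptyset$ we have $g'=1$ and $\varphi_w'=S_w$.

Let $\mathcal F$ consist of the functions
$$q=p_0+s\,g+\sum_{w\in T}\xi_w\Delta_{|w|}\varphi_w$$
with $\max_w|\xi_w|\le\beta$ and $q'(t)=0$ for some $t\in I_\emptyset$. Each pair $(t,\xi)$ determines exactly one $s$, and $|s|\le\Delta_0$. So $\mathcal F$ is a compact finite-dimensional set.

Because the gaps are disjoint and $\sum_w\Delta_{|w|}\le2\Delta_0$, the norm $\|(q-p_0)''\|_\infty$ is at most an absolute constant times $\beta$. We choose $\beta$ so that $\mathcal F\subset\mathcal G_\eta$. The point $t$ is then the mode of $q$.

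Write $\xi_w(q)$ for the coefficients of $q$. For $p,q\in\mathcal F$ and any $t\in I_\emptyset$, comparing coefficients and slopes at $t$ gives
$$q-p=(q-p)'(t)\,g+\sum_w\big(\xi_w(q)-\xi_w(p)\big)\Delta_{|w|}\varphi_w^t.\tag{3.1}$$

**Definition 4 (Separation).** For $\delta\ge0$, a convex surrogate is *$(m,\delta)$-separating* if $\mathcal U$ is compact, each $L_q$ with $q\in\mathcal F$ is continuous, and no $u$ has regret at most $\delta$ under two members of $\mathcal F$ whose modes are at least $\Delta_m$ apart.

Through Theorem 8, we work with an $(m,\delta)$-separating surrogate.

**The saddle points.** We assign to each node $v$ a density $p_v\in\mathcal F$ and a minimizer $u_v$ of $L_{p_v}$. The mode $t_v$ of $p_v$ will be an endpoint of $I_v$. Start with $p_\emptyset=p_0$.

Given $(p_v,u_v)$ with $v\in T$, let $t_v^+$ be the other endpoint of $I_v$. Set
$$\omega_{v,w}=\frac\beta9\Big(\frac45\Big)^{\left||w|-|v|\right|},\qquad 
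\mathcal Q_v=\big\{q\in\mathcal F:\ t_q=t_v^+,\ |\xi_w(q)-\xi_w(p_v)|\le\omega_{v,w}\text{ for all }w\big\}.$$
For fixed $w$, the numbers $\omega_{v,w}$ sum to at most $\beta$ along any branch. The constraint $|\xi_w|\le\beta$ therefore removes nothing, and $\mathcal Q_v$ is an affine image of the full box.

Let $(p_v^+,u_v^+)$ be a saddle point of $L_q(u_v)-L_q(u)$, minimized over $q\in\mathcal Q_v$ and maximized over $u\in\mathcal U$. Define the linear functional
$$a_v(h)=L_h(u_v)-L_h(u_v^+).$$
The saddle point property says that
$$u_v^+\text{ minimizes }L_{p_v^+},\qquad p_v^+\text{ minimizes }a_v\text{ over }\mathcal Q_v.\tag{3.2}$$
The child whose interval contains $t_v$ inherits $(p_v,u_v)$. The other child inherits $(p_v^+,u_v^+)$.

Put $s_v=-p_v'(t_v^+)$. By (2.2), $\Delta_{|v|}/3\le|s_v|\le\Delta_{|v|}/2$. Finally, define
$$\rho_v=s_v\,a_v(g),\qquad \Sigma_v=\sum_w\omega_{v,w}\Delta_{|w|}\big|a_v(\varphi_w^{t_v^+})\big|.$$

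**Lemma 5.** *For every $v\in T$ the following hold.*

*(a) $\delta<\operatorname{reg}_{p_v^+}(u_v)+\operatorname{reg}_{p_v}(u_v^+)=\rho_v-\Sigma_v$.*

*(b) Let $\alpha_v=a_v/a_v(g)$ and $C_0=9/(2\beta)$. With $d=|w|-|v|$ and $d_+=\max\{d,0\}$,*
$$\sum_{w\in T}8^{-d}\,2^{-2d_+/3}\,\big|\alpha_v(\varphi_w^{t_v^+})\big|\le C_0.\tag{3.3}$$

*(c) If $v'\in T$ is a child of $v$, then $\rho_{v'}\le\rho_v/2$.*

**Proof.** (a) By (3.1) with $t=t_v^+$, the minimum of $a_v(q-p_v)$ over $\mathcal Q_v$ is $\rho_v-\Sigma_v$. By (3.2) it is attained at $p_v^+$, where it equals the stated sum of regrets. Since $\operatorname{reg}_{p_v}(u_v)=0$, separation gives $\operatorname{reg}_{p_v^+}(u_v)>\delta$.

(b) By (a), $\Sigma_v<\rho_v$, so $a_v(g)\ne0$. Dividing by $(\beta/9)\Delta_{|v|}|a_v(g)|$ gives
$$\sum_w(4/5)^{|d|}10^{-d}\big|\alpha_v(\varphi_w^{t_v^+})\big|\le C_0.$$
Now $(4/5)^{|d|}10^{-d}=8^{-d}(16/25)^{d_+}$ and $16/25\ge2^{-2/3}$.

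(c) Let $\bar p$ be the one of $p_v,p_v^+$ that $v'$ does not inherit. At $t_{v'}^+$, the slopes of $p_{v'}$ and $\bar p$ have opposite signs. The first has modulus at most $\Delta_{|v|}/20$, and the second has modulus at least $3\Delta_{|v|}/10$. Hence $q=p_{v'}+\tau(\bar p-p_{v'})$ has mode $t_{v'}^+$ for some $0<\tau\le1/7$. Moreover,
$$|\xi_w(q)-\xi_w(p_{v'})|\le\omega_{v,w}/7\le\omega_{v',w}/2.$$
By (3.1) and (a), $a_{v'}(q-p_{v'})\ge\rho_{v'}-\Sigma_{v'}/2\ge\rho_{v'}/2$. Also $a_{v'}(p_{v'})\ge-\rho_{v'}$ by (a). Using (a) at $v$, we obtain
$$\rho_v\ge\operatorname{reg}_{\bar p}(u_{v'})\ge a_{v'}(\bar p)=a_{v'}(p_{v'})+\tau^{-1}a_{v'}(q-p_{v'})\ge\tfrac52\rho_{v'}.\qquad\blacksquare$$

Differentiation at $t_v^+$ sends $g$ to $1$ and every $\varphi_w^{t_v^+}$ to $0$. Inequality (3.3) says that $\alpha_v$ does approximately the same.

### 3.3 Towards a Rank Bound from Convexity

For a leaf $z$ and $v\in T$, let $v\wedge z$ be their longest common prefix. Call $v$ *visible from $z$* if $\rho_v\ge2^{-m}\rho_{v\wedge z}$. Every ancestor of $z$ is visible from $z$.

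**Lemma 6.** *Let $\mathcal V\subset T$ be a set of nodes visible from a leaf $z$. For each $v\in\mathcal V$, let $\zeta_v$ be a linear combination of $g$ and the $\varphi_w$ with $\|\zeta_v\|_\infty\le2$ and $|\alpha_v(\zeta_v)|\ge1/2$. Then*
$$k\ge\sum_{v\in\mathcal V}\frac1{2+4Z_v},\qquad\text{where}\quad Z_v=\sum_{w\in\mathcal V\setminus\{v\}}8^{|v|-|w|}|\alpha_v(\zeta_w)|.$$

**Proof.** *Step 1: visible predictions have small regret under $p_z$.* Let $v\in T$ and $q\in\mathcal F$. Apply (3.1) to $q-p_v$ with $t=t_v^+$. We have
$$|(q-p_v)'(t_v^+)|\le\Delta_0,\qquad |a_v(g)|\le3\rho_v/\Delta_{|v|},\qquad |\xi_w(q)-\xi_w(p_v)|\le18(5/4)^m\omega_{v,w}.$$
Together with $|a_v(p_v)|\le\rho_v$ and $\Sigma_v\le\rho_v$, this gives $|a_v(q)|\le22\cdot10^m\rho_v$.

Passing from a node $w$ to a child changes the value of $L_{p_z}$ at the attached prediction by $0$ or by $-a_w(p_z)$. Each of $u_z$, $u_v$ and $u_v^+$ is reached from $u_{v\wedge z}$ by descending along a branch. Lemma 5(c) therefore gives, for $v\in\mathcal V$,
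$$\operatorname{reg}_{p_z}(u_v),\ \operatorname{reg}_{p_z}(u_v^+)\le88\cdot10^m\rho_{v\wedge z}\le88\cdot20^m\rho_v.\tag{3.4}$$

*Step 2: linearization.* Fix $w\in\mathcal V$. By (2.2), $p_z\pm\zeta_w/10\ge0$. So both functions
$$F_\pm(u)=L_{p_z\pm\zeta_w/10}(u)-L_{p_z\pm\zeta_w/10}(u_z)$$
are convex. Their sum is $2\operatorname{reg}_{p_z}\ge0$, so some affine function $\lambda$ satisfies $-F_-\le\lambda\le F_+$. It follows that
$$|L_{\zeta_w}(u)-L_{\zeta_w}(u_z)-10\lambda(u)|\le10\operatorname{reg}_{p_z}(u).$$
Let $G_w\in\mathbb R^k$ be the gradient of $10\lambda$. Apply the last inequality at $u_v$ and $u_v^+$, use (3.4), and divide by $|a_v(g)|\ge2\rho_v/\Delta_0$. This yields
$$\Big|\alpha_v(\zeta_w)-\frac{\langle G_w,u_v-u_v^+\rangle}{a_v(g)}\Big|\le880\cdot20^m\Delta_0 .$$

*Step 3: the rank.* The matrix
$$A_{vw}=8^{|v|-|w|}\,\frac{\langle G_w,u_v-u_v^+\rangle}{a_v(g)},\qquad v,w\in\mathcal V,$$
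has rank at most $k$. It has fewer than $2^m$ columns. Each row thus differs from $(8^{|v|-|w|}\alpha_v(\zeta_w))_w$ by at most $880\cdot320^m\Delta_0<1/4$ in $\ell_1$-norm. Hence
$$|A_{vv}|\ge\tfrac14,\qquad \sum_{w\ne v}|A_{vw}|\le Z_v+\tfrac14.$$

We finish with the argument of Fan and Hoffman (1954). Scale each row to have $\ell_1$-norm one and a positive diagonal entry. All eigenvalues then have modulus at most one, so the trace is at most the rank. The $v$th diagonal entry is at least $1/(2+4Z_v)$. $\blacksquare$

### 3.4 Towards the Dimension and the Tolerance

We first apply Lemma 6 to the ancestors of a random leaf.

**Theorem 7.** *An $(m,0)$-separating convex surrogate of dimension $k$ satisfies $m\le Ck$.*

**Proof.** Choose a leaf $z$ uniformly at random. Let $v_0,\dots,v_{m-1}$ be its ancestors, with $|v_j|=j$, and put $\zeta_{v_j}=\varphi_{v_j}^{t_z}$. This function is $\varphi_{v_j}$ if the branch turns left at $v_j$, and $\varphi_{v_j}-g$ if it turns right. Since $\alpha_{v_j}(g)=1$, the event
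$$E_j=\{|\alpha_{v_j}(\zeta_{v_j})|\ge1/2\}$$
has probability at least $1/2$.

Put $\bar Z_j=\sum_{i\ne j}8^{j-i}|\alpha_{v_j}(\zeta_{v_i})|$, and condition on $v_j=v$.

- For $i<j$ we have $\zeta_{v_i}=\varphi_{v_i}^{t_v^+}$, because $t_z$ and $t_v^+$ both lie in $I_v$.
- For $i>j$ these two functions differ by $0$ or $\pm g$, and $v_i$ equals any given node with probability at most $2^{-(i-j)}$.

So (3.3) gives $\mathbb E\bar Z_j\le C_0+\sum_{d\ge1}8^{-d}\le C_0+1$. By Markov's inequality, with probability at least $1/4$ both $E_j$ and $\bar Z_j\le4(C_0+1)$ hold.

Apply Lemma 6 to $\mathcal V=\{v_j:E_j\text{ holds}\}$ and take expectations. This gives $k\ge m/(8+64(C_0+1))$. $\blacksquare$

A positive tolerance limits how fast the weights $\rho_v$ can decay. Many nodes off the branch then become visible too.

**Theorem 8.** *Let $\Lambda\ge1$. An $(m,e^{-\Lambda})$-separating convex surrogate of dimension $k$ with $\ell\le1$ satisfies $m\le C\Psi(k,\Lambda)$.*

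**Proof.** Since $\ell\le1$, we have $\rho_\emptyset\le|s_\emptyset|\,\|g\|_1\le1$. Lemma 5 then gives $e^{-\Lambda}<\rho_v\le2^{-|v|}$ on $T$. In particular,
$$m\le3\Lambda.\tag{3.5}$$
It remains to prove $m^2\le C\Lambda\log(1+k^2/\Lambda)$.

Put $D=\lfloor m^2/(18\Lambda)\rfloor$ and $H=\lceil2C_0\rceil$. Let $D_0$ be a constant that is large in terms of $H$. If $D\le D_0$, then $m^2\le C\Lambda$. With Theorem 7, this gives $m^2\le C\min\{\Lambda,k^2\}$, which suffices. Assume from now on that $D>D_0$.

*The branch.* We descend from the root in $\lfloor m/(3D)\rfloor$ stages of $3D$ steps each. Call a stage starting at $w$ *full* if all $2^D$ nodes $v$ lying $D$ levels below $w$ satisfy $\rho_v\ge2^{-m}\rho_w$.

In a full stage, we first move to the rightmost of these nodes. In any other stage, we first move to one that violates the inequality. In both cases we then take $2D$ independent fair steps. After the last stage we continue to any leaf $z$.

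Each stage that is not full divides $\rho$ by more than $2^m$, so there are at most $2\Lambda/m$ such stages. By (3.5), the number of full stages is at least
$$6\Lambda/m-1-2\Lambda/m\ge\Lambda/m.$$

*The test functions.* In each full stage, take the $2^D-1$ nodes that lie $D$ levels below its start and are not on the branch. Form $\lfloor(2^D-1)/(2H+1)\rfloor$ disjoint groups of $2H+1$ consecutive nodes. For a group $w_{-H},\dots,w_H$, listed from left to right, put its middle node $v=w_0$ in $\mathcal V$ and set
$$\zeta_v=\frac1H\sum_{i=1}^H\big(\varphi_{w_{-i}}-\varphi_{w_i}\big).$$
Fullness and Lemma 5(c) show that $v$ is visible from $z$.

Within $I_\emptyset$, the slope of $\zeta_v$ is $1$ on $I_v$ and $0$ outside the convex hull of the group's intervals. These hulls are pairwise disjoint, also across stages. So for every $v'\in\mathcal V$, with $t=t_{v'}^+$,
$$\zeta_v=\mathbf 1\{v'=v\}\,g+\frac1H\sum_{i=1}^H\big(\varphi^t_{w_{-i}}-\varphi^t_{w_i}\big).\tag{3.6}$$
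In particular, (3.3) gives $|\alpha_v(\zeta_v)-1|\le C_0/H\le1/2$.

*The rank.* Condition on the branch up to the start of a full stage, and let $v\in\mathcal V$ belong to that stage. A node $w$ with $d=|w|-|v|>0$ can belong to a later group only if $2d/3$ specified fair steps agree with $w$. This has probability at most $2^{-2d/3}$.

By (3.6) and (3.3), the conditional expectation of $Z_v$ is at most $C_0/H\le1/2$. By Jensen's inequality, that of $1/(2+4Z_v)$ is at least $1/4$. Taking expectations in Lemma 6 gives
$$k\ge\frac14\Big\lfloor\frac{2^D-1}{2H+1}\Big\rfloor\frac\Lambda m.$$
Since $m^2/\Lambda<18(D+1)$, we get $k^2/\Lambda\ge c\,4^D/(D+1)\ge2^D$ for $D_0$ large. Therefore $\log(1+k^2/\Lambda)\ge D\log2\ge c\,m^2/\Lambda$. $\blacksquare$

**Proof of the lower bounds in Theorem 3.** For an $\varepsilon$-calibrated surrogate, set $\delta'=0$ and $m=\lfloor Ck\rfloor+1$, with $C$ from Theorem 7. For an $(\varepsilon,\delta)$-calibrated surrogate, set $\delta'=\delta/2=e^{-\Lambda}$ and $m=\lfloor C\Psi(k,\Lambda)\rfloor+1$, with $C$ from Theorem 8.

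Let $\mathcal U_1\subset\mathcal U_2\subset\cdots$ be compact convex sets whose union is the relative interior of $\mathcal U$. The restriction of the surrogate to $\mathcal U_i$ is not $(m,\delta')$-separating. So there are $p_i,q_i\in\mathcal F$ with modes at least $\Delta_m$ apart, and a point $u_i\in\mathcal U_i$ whose regret relative to $\mathcal U_i$ is at most $\delta'$ under both.

Along a subsequence, $p_i\to p$ and $q_i\to q$ in $\mathcal F$, with $|t_p-t_q|\ge\Delta_m$. The ratios $p_i/p$ and $q_i/q$ tend to $1$ uniformly. Since $\ell\ge0$, every $u$ in the relative interior satisfies
$$L_p(u_i)\le(1+o(1))L_{p_i}(u_i)\le(1+o(1))\big(L_{p_i}(u)+\delta'\big)\longrightarrow L_p(u)+\delta'.\tag{3.7}$$
Thus $\limsup_i\operatorname{reg}_p(u_i)\le\delta'$, and the same holds for $q$.

For large $i$, calibration makes $\psi(u_i)$ an $\varepsilon$-accurate prediction for both $p$ and $q$. This point is at least $\Delta_m/2$ away from one of the two modes. Unimodality and (2.2) now give
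$$\varepsilon\ge\Delta_m^2/24=\beta^2\,4000^{-2m}/24.\qquad\blacksquare$$

### 3.5 Some Remarks

The flat method cannot prove Theorem 3. Given $p\in\mathcal P_2$, impose on $q\in\mathcal P_2$ one linear equation: its derivative at $t_p$, averaged over a window of radius $\sigma$, must equal that of $p$. Then $|q'(t_p)|\le2B\sigma$, and so $|t_q-t_p|\le2B\sigma/b$. For every $\varepsilon$, each density therefore lies on a flat of codimension one on which a single prediction is $\varepsilon$-accurate. The obstruction appears only when optimal predictions for different densities are compared.

The lower bounds already apply when $Y$ is independent of $X$. They come from the loss, and no smoothness assumption on $f^\star$ removes them.

## 4 A Search Interpretation of Convex Modal Regression

### 4.1 A Convex Loss That Searches for the Mode

Under (2.1), the mode can be located in $r$ rounds, each testing the sign of $p'$ at $N$ points. Trading rounds against tests is a classical idea in parallel search (Karp and Miranker, 1968). We encode all the rounds in one convex loss by giving them rapidly decreasing weights.

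**Theorem 9.** *For integers $r\ge1$ and $N\ge4$, there is a convex surrogate of dimension $rN$ that is $(\varepsilon,\delta)$-calibrated on $\mathcal P_2$, with*
$$\varepsilon\le CN^{-r},\qquad \log(2/\delta)\le Cr^2\log N.$$

**Proof.** *Construction.* Put $\sigma=\frac14(2/N)^r$ and $h_j=\frac M2(2/N)^j$. Then $Nh_1=M$, $Nh_{j+1}=2h_j$, $h_r\ge2\sigma$ and $rN\le1/\sigma$.

Fix a smooth nonzero $\phi\ge0$ supported in $[-1,1]$, with $|\phi'|\le1$ and $b\int\phi\le1$. Let $V(t,y)=-\phi'((y-t)/\sigma)$ and $\tau=\frac12b\sigma^3\int\phi$. Integration by parts gives
$$\mathbb E_pV(t,Y)=\sigma^2\int\phi(z)\,p'(t+\sigma z)\,dz.$$
By (2.1),
$$\operatorname{sign}(t_p-t)\,\mathbb E_pV(t,Y)\ge2\tau\qquad\text{if }2\sigma\le|t-t_p|\le2M-\sigma.\tag{4.1}$$

Fix a smooth $\theta:\mathbb R\to[-1,1]$ with $\theta(z)=\operatorname{sign}z$ for $|z|\ge1$. Write $u=(u_1,\dots,u_r)$ with $u_j\in[-1,1]^N$. Set $\mu_0=0$ and
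$$t_{j,i}=\mu_{j-1}+(2i-1-N)h_j,\qquad \mu_j=\mu_{j-1}+h_j\sum_{i=1}^N\theta(u_{j,i}/\tau).$$
The vector $V_j=(V(t_{j,i},y))_{i\le N}$ depends only on $y$ and $u_1,\dots,u_{j-1}$. With $\gamma$ chosen below, define
$$\ell(u,y)=\sum_{j=1}^r\gamma^j\|u_j-V_j\|^2,\qquad\psi(u)=\mu_r.$$

*Convexity.* Each $\mu_j$ is a sum of at most $1/\sigma$ functions of single coordinates, so its derivatives do not compound across rounds. Hence there is $K\le C\sigma^{-C}$, with $K\ge2\sqrt N$, such that the derivatives of $V_j$ in any direction $\nu$ satisfy
$$\|\dot V_j\|\le K\|\nu_{<j}\|,\qquad\|\ddot V_j\|\le K\|\nu_{<j}\|^2.$$
Here $\nu_{<j}=(\nu_1,\dots,\nu_{j-1})$. Also $\|u_j-V_j\|\le K$.

Take $\gamma=\tau/(8K^2)$, so that $\ell\le1$. The second derivative of $\|u_j-V_j\|^2$ is
$$2\|\nu_j-\dot V_j\|^2-2\langle u_j-V_j,\ddot V_j\rangle\ge\|\nu_j\|^2-4K^2\|\nu_{<j}\|^2.$$
After summing over $j$, the coefficient of $\|\nu_j\|^2$ is at least $\gamma^j(1-8\gamma K^2)\ge0$. So $\ell$ is convex.

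*Small regret gives accurate signs.* Let $d_j=\|u_j-\mathbb E_pV_j\|$. Replace $u_j$ by $\mathbb E_pV_j$ and leave the other blocks unchanged. The $j$th term of $L_p$ falls by $\gamma^jd_j^2$. Earlier terms do not change, and later terms rise by at most $4\gamma^{j+1}K^2d_j$ in total. Hence
$$\operatorname{reg}_p(u)\ge\gamma^j(d_j^2-\tau d_j/2).$$
Put $\delta=\gamma^r\tau^2/2$. Regret at most $\delta$ then forces $d_j\le\tau$ for all $j$.

*The search succeeds.* Suppose $|\mu_{j-1}-t_p|\le Nh_j$, which holds for $j=1$. The points $t_{j,i}$ are the midpoints of $N$ cells of length $2h_j$. One of these cells, say cell $i_0$, contains $t_p$.

For $i\ne i_0$, inequality (4.1) applies and gives $\theta(u_{j,i}/\tau)=\operatorname{sign}(i_0-i)$. Therefore $|\mu_j-t_{j,i_0}|\le h_j$, and $|\mu_j-t_p|\le2h_j=Nh_{j+1}$. By induction,
$$p(t_p)-p(\psi(u))\le\tfrac B2(2h_r)^2=\tfrac12BM^2(2/N)^{2r}\le CN^{-r}.$$
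Finally, $\log(2/\delta)\le Cr\log(1/\sigma)\le Cr^2\log N$. $\blacksquare$

**Proof of the upper bounds in Theorem 3.** If $\Psi=\Psi(k,\Lambda)$ is below a large constant, the link $\psi\equiv0$ suffices. Otherwise $k\ge\Psi$ and $\Lambda\ge\Psi$ are both large.

Let $\Lambda'=\Lambda/C$, with $C\ge1$ from Theorem 9. We need $rN\le k$, $r^2\log N\le\Lambda'$ and $r\log N\ge c\Psi$. If $k^2\le16\Lambda'$, take $N=4$ and $r=\lfloor k/8\rfloor$. Otherwise take
$$N=\big\lfloor\min\{k/\sqrt{\Lambda'},\,e^{\Lambda'}\}\big\rfloor,\qquad r=\big\lfloor\sqrt{\Lambda'/\log N}\big\rfloor.$$
Then $N\ge4$, $r\ge1$ and $r\log N\ge\frac12\sqrt{\Lambda'\log N}\ge c\Psi$. The other two requirements are immediate. The bound on $\varepsilon_k$ follows by letting $\Lambda\to\infty$, since $\Psi(k,\Lambda)\to k$. $\blacksquare$

### 4.2 A General Picture of Convex Modal Regression

The search relies on the shape constraint (2.1), whereas (1.1) does not. For convex surrogates, removing that constraint raises the dimension exponentially. The lower bound below adapts the flat argument of Ramaswamy and Agarwal (2016).

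**Proposition 10.** *On $\mathcal P=\mathcal P_1$, we have $ck^{-2}\le\varepsilon_k\le Ck^{-2}$.*

**Proof.** *Upper bound.* Let $t_1,\dots,t_k$ be the midpoints of $k$ equal cells of $[-M,M]$, and let $\sigma=1/k$. Fix an even compactly supported $\phi$ with $0\le\phi\le1$ and $\int\phi=1$. On $[0,1]^k$ use
$$\ell(u,y)=k^{-1}\sum_i\big(u_i-\phi((y-t_i)/\sigma)\big)^2,$$
and link $u$ to a point $t_i$ with largest $u_i$. Regret at most $k^{-7}$ forces $u_i/\sigma=p(t_i)+O(\sigma^2)$ for every $i$. Since $\max_ip(t_i)\ge p(t_p)-C\sigma^2$, the accuracy is $O(k^{-2})$.

*Lower bound.* Fix a smooth density $\bar p$ with $|\bar p''|\le1/2$ that attains its maximum on all of $[-1,1]$. Put $N=2k+5$. Take $N$ disjointly supported translates $h_1,\dots,h_N$, inside $[-1,1]$, of a smooth nonnegative bump with a unique peak. We can give it height $cN^{-2}$ while keeping $|h_i''|\le1/2$ and $h_i\le\bar p/2$.

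Let the sets $\mathcal U_j$ be as in Subsection 3.4, and let $u_j$ minimize $L_{\bar p}$ on $\mathcal U_j$. By the subdifferential sum rule (Rockafellar, 1970, Theorem 23.8), the restrictions to $\mathcal U_j$ of $L_{\bar p-\sum h_i},L_{h_1},\dots,L_{h_N}$ have subgradients $G_0,\dots,G_N$ at $u_j$ that sum to zero. Choose a subspace $W_j\subset\mathbb R^N$ of dimension $N-k-2$ on which
$$\sum_{i\ge1}\xi_iG_i=0,\qquad\sum_i\xi_i=0,\qquad\sum_i\xi_ih_i(\psi(u_j))=0.$$
For $\xi\in W_j\cap[-1,1]^N$, the point $u_j$ also minimizes $L_{\bar p+\sum\xi_ih_i}$ on $\mathcal U_j$.

Along a subsequence, $W_j$ converges to a subspace $W$. The symmetric polytope $W\cap[-1,1]^N$ has at least $2\dim W>N$ facets and is defined by $2N$ inequalities. Some facet is therefore defined by only one of them. So there is $\xi\in W$ with one coordinate equal to $1$ and all others in $(-1,1)$.

The density $p=\bar p+\frac12\sum\xi_ih_i$ has a unique mode and lies in $\mathcal P_1$. Approximating $\xi$ from $W_j$ and arguing as in (3.7) gives $\operatorname{reg}_p(u_j)\to0$. However, $p(\psi(u_j))\le\max\bar p+o(1)$, while $p(t_p)=\max\bar p+cN^{-2}/2$. $\blacksquare$

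| surrogate | class | dimension | $\log(1/\delta)$ |
|---|---|---|---|
| nonconvex kernel loss (Feng et al.) | $\mathcal P_1$ | $1$ | $\Theta(\log(1/\varepsilon))$ |
| convex, logarithmic dimension | $\mathcal P_2$ | $\Theta(\log(1/\varepsilon))$ | $\Theta(\log^2(1/\varepsilon))$ |
| convex, $\delta=\varepsilon^r$ with $r$ large and fixed | $\mathcal P_2$ | $\varepsilon^{-\Theta(1/r)}$ | $r\log(1/\varepsilon)$ |
| convex, no shape constraint | $\mathcal P_1$ | $\Theta(\varepsilon^{-1/2})$ | $\Theta(\log(1/\varepsilon))$ |

*Table 2: The cost of accuracy $\varepsilon$, as $\varepsilon\to0$.*

These bounds limit the route from generalization to estimation taken by Feng et al. (2020). Suppose a generalization bound gives excess surrogate risk $n^{-a}$ for a convex loss with values in $[0,1]$. If the dimension is polylogarithmic in $n$, no comparison theorem can conclude that the excess modal regression risk is below $\exp(-C\sqrt{\log n\,\log\log n})$. Here $C$ also depends on $a$ and on the degree of the polylogarithm. A polynomial rate by this route requires dimension $n^{\Omega(1)}$.

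## 5 Conclusions

The comparison theorem for modal regression has a convex counterpart, and Theorem 3 gives its cost. Accuracy $\varepsilon$ takes dimension of order $\log(1/\varepsilon)$, and polynomial comparison constants take polynomial dimension. The first bound is a bias that persists with unlimited data. The second limits what can be deduced from the excess surrogate risk; it is not a sample complexity bound for every estimator. We have not determined the best constants in the exponents, or the least dimension when the densities have more than two uniformly bounded derivatives.
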